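# Balanced tangent cones and the derivative criterion for metric regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a closed cone balanced if one of its supporting hyperplanes meets it in a set symmetric about the origin. For mappings between Euclidean spaces with locally closed graph, we show that the derivative criterion for metric regularity need only be tested where the tangent cone to the graph is balanced. For every balanced cone we then construct a compact set whose tangent cone is congruent to it at each point having a nonzero regular normal. This determines how far the convexified tangent cone can be enlarged in the criterion by an orthogonally invariant rule that depends on the tangent cone alone.

## 1 Introduction

Our results rest on one definition. A closed cone $T\subset\mathbb R^d$, convex or not, is *balanced* if its polar $T^*$ contains a vector $p\ne0$ such that
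$$T\cap p^\perp=-(T\cap p^\perp).$$
We then say that $p$ *balances* $T$. In $\mathbb R^3$, the union of two lines through the origin is balanced, while the union of three coplanar rays at angles of $120^\circ$ is not. The remaining notation is collected at the end of this section.

**Theorem 1.** *Let $F:\mathbb R^n\rightrightarrows\mathbb R^m$ have a graph that is locally closed at $(\bar x,\bar y)\in\operatorname{gph}F$. Let $Z$ be the set of points of $\operatorname{gph}F$ at which the tangent cone is balanced. Then*
$$\limsup_{Z\ni(x,y)\to(\bar x,\bar y)}\|DF(x|y)^{-1}\|^-=\limsup_{Z\ni(x,y)\to(\bar x,\bar y)}\|\tilde DF(x|y)^{-1}\|^-=\|D^*F(\bar x|\bar y)^{-1}\|^+.\tag{1}$$

The last quantity in (1) is the modulus of metric regularity. With $\operatorname{gph}F$ in place of $Z$, these equalities are Theorem 1 and Corollary 1 of Dontchev and Frankowska [6]; see also [7]. Their proof relies on the following fact [6, Lemma 1]: if a compact convex set meets $\operatorname{clco}T_K(x)$ for all $x$ near $\bar x$ in a closed set $K$, then it meets $T_K(x)$ for all $x\in K$ near $\bar x$.

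Our main result is an example showing that no balanced cone can be left out of Theorem 1.

**Theorem 2.** *A closed cone $T\subset\mathbb R^d$, $d\ge2$, is balanced if and only if there is a nonempty compact set $K\subset\mathbb R^d$ such that $T_K(x)$ is congruent to $T$ at every $x\in K$ with $\hat N_K(x)\ne\{0\}$.*

The construction also tells us what can replace the closed convex hull in [6]. By an *enlargement* we mean a rule $\Phi$ that assigns to each closed cone $T\subset\mathbb R^d$ a cone $\Phi(T)\supset\operatorname{clco}T$, with $\Phi(\rho T)=\rho\Phi(T)$ for every orthogonal map $\rho$. No monotonicity, continuity or measurability is required. Let $D_\Phi F(x|y)$ be the mapping whose graph is $\Phi(T_{\operatorname{gph}F}(x,y))$.

**Theorem 3.** *For an enlargement $\Phi$ in $\mathbb R^d$, $d\ge2$, the following are equivalent.*

(a) *$\Phi(T)=\operatorname{clco}T$ for every balanced cone $T$.*

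(b) *Whenever $K\subset\mathbb R^d$ is closed, $\bar x\in K$, and a compact convex set $C$ meets $\Phi(T_K(x))$ for all $x\in K$ near $\bar x$, the set $C$ meets $T_K(x)$ for all $x\in K$ near $\bar x$.*

(c) *For all $n,m\ge1$ with $n+m=d$, and all $F$ and $(\bar x,\bar y)$ as in Theorem 1,*
$$\limsup_{\operatorname{gph}F\ni(x,y)\to(\bar x,\bar y)}\|D_\Phi F(x|y)^{-1}\|^-=\|D^*F(\bar x|\bar y)^{-1}\|^+.$$

Thus there is a largest admissible enlargement: it convexifies the balanced cones and sends all others to $\mathbb R^d$. For $d\ge3$, the three rays above show that it differs from convexification. For $d=2$ the two coincide, because every closed planar cone with nonzero polar is balanced. Indeed, if $0\neq p\in T^*$ and $T\cap p^\perp$ is a single ray $\mathbb R_+e$, then $p-te$ is negative on $T\setminus\{0\}$ for small $t>0$.

The classical way of reducing the set of test points is to keep only those having a nonzero proximal normal [9, Exercise 6.18]. This uses more information than the tangent cone, and these are the points at which the proof of [6, Lemma 1] invokes its hypothesis. Theorem 1 may discard every one of them, so the two reductions cannot be combined.

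**Theorem 4.** *For $d\ge3$ there is a nonempty compact set $K\subset\mathbb R^d$ whose tangent cone is not balanced at any point having a nonzero proximal normal.*

The closest earlier results we know of concern tangent cones at typical points. For arbitrary closed sets, there are Choquet's theorem that the tangent and paratingent cones agree generically [3] (see also [1]) and the almost everywhere description of contingents in [10, Chapter IX]. Both neglect small sets of points. Such sets may carry normals that cannot be approximated from elsewhere, as the vertices of a polytope do. Under convexity assumptions more is known. A typical linear objective on a compact convex set has a subspace as its critical cone [8], and the graphs of certain convex-valued Lipschitz mappings have convex tangent cones almost everywhere [4]. Lemma 1 below and Theorem 2 show that, for general closed sets, symmetry of the critical cone is what remains. The proof of Lemma 1 combines Choquet's category argument with the perturbation method of Deville, Godefroy and Zizler [5].

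We now fix the notation. Norms are Euclidean, $\mathbb B$ is the closed unit ball, and $S$ is the unit sphere. Cones contain the origin. Two cones are *congruent* if an orthogonal map takes one onto the other. The polar of $T$ is $T^*=\{p:\langle p,w\rangle\le0\text{ for all }w\in T\}$, and $T^{**}=\operatorname{clco}T$.

The tangent cone $T_K(x)$ consists of the limits of $(x_k-x)/t_k$ with $x_k\in K$ and $t_k\downarrow0$. The regular normal cone is $\hat N_K(x)=T_K(x)^*$. The limiting normal cone $N_K(\bar x)$ consists of the limits of vectors $p_k\in\hat N_K(x_k)$ with $K\ni x_k\to\bar x$. A vector $q$ is a proximal normal at $x$ if $\langle q,x'-x\rangle\le c\|x'-x\|^2$ for some $c>0$ and all $x'\in K$.

The mappings $DF(x|y)$ and $\tilde DF(x|y)$ have graphs $T_{\operatorname{gph}F}(x,y)$ and $\operatorname{clco}T_{\operatorname{gph}F}(x,y)$, respectively. The norms in (1) are
$$\|H^{-1}\|^-=\sup_{\|v\|\le1}\inf\{\|u\|:(u,v)\in\operatorname{gph}H\},$$
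$$\|D^*F(\bar x|\bar y)^{-1}\|^+=\sup\{\|q\|:(p,q)\in N_{\operatorname{gph}F}(\bar x,\bar y),\ \|p\|\le1\}.$$
Upper limits are taken over full neighborhoods, so the reference point is not excluded. We set $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

Three elementary facts will be used.

**(F1)** *If $T$ is balanced, the vectors that balance it are dense in $T^*$.* Let $p$ balance $T$ and let $q\in T^*$. Then $q$ vanishes on the symmetric set $T\cap p^\perp$. Hence $T\cap(q+tp)^\perp=T\cap p^\perp$ for all $t>0$.

**(F2)** *If $T$ is balanced, $w\in T$ and $-w\in\operatorname{clco}T$, then $-w\in T$.* This holds because every vector of $T^*$ is orthogonal to $w$.

**(F3)** *For $p,q\in S$ there is an orthogonal map $\rho$ with $\rho p=q$ and $\|\rho-I\|=\|p-q\|$.* For $d\ge2$, rotate in a plane containing $p$ and $q$.

## 2 Proof of Theorem 1

The theorem follows from a density statement, which we prove afterwards.

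**Lemma 1.** *Let $K\subset\mathbb R^d$ be closed, $\bar x\in K$ and $0\ne p\in N_K(\bar x)$. Then there are $x_k\in K$ and $p_k\in\mathbb R^d$ such that $x_k\to\bar x$, $p_k\to p$ and $p_k$ balances $T_K(x_k)$.*

*Proof of Theorem 1.* After intersecting the graph with a closed ball, we may assume that it is closed. By [6, Theorem 1], the first quantity in (1) is at most the third. The second is at most the first. It remains to bound the third by the second.

Let $c$ be a finite number larger than the second quantity. Take $(x,y)\in Z$ close to $(\bar x,\bar y)$ and $(p,q)\in\hat N_{\operatorname{gph}F}(x,y)$. For each $v\in\mathbb B$ there is $u\in c\mathbb B$ with $(u,v)\in\operatorname{clco}T_{\operatorname{gph}F}(x,y)$. Therefore
$$\langle q,v\rangle\le-\langle p,u\rangle\le c\|p\|,$$
which gives $\|q\|\le c\|p\|$. By Lemma 1, this inequality extends to all $(p,q)\in N_{\operatorname{gph}F}(\bar x,\bar y)$. So the third quantity is at most $c$. ∎

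*Proof of Lemma 1.* By a diagonal argument, it is enough to treat $p\in\hat N_K(\bar x)$. By [9, Theorem 6.11], there is a $C^1$ function $h$ with $\nabla h(\bar x)=p$ whose maximum over $K$ is attained only at $\bar x$.

Put $K_0=K\cap(\bar x+\mathbb B)$. Let $X$ be the set of functions $h+\varphi$, where $\varphi$ is $C^1$ on $\mathbb R^d$ and is bounded together with its gradient. With the $C^1$ distance, $X$ is complete. For $g\in X$, let $M(g)$ be the set of maximizers of $g$ over $K_0$.

For $V$ in a countable base of open subsets of $S$, and for $k\ge1$, define
$$O(V,k)=\Big\{x\in K_0:\ \frac{x'-x}{\|x'-x\|}\in V\text{ for some }x'\in K_0\text{ with }0<\|x'-x\|<\frac1k\Big\},$$
$$G(V,k)=\{g\in X:M(g)\subset O(V,k)\}.$$
The set $O(V,k)$ is relatively open in the compact set $K_0$, so $G(V,k)$ is open in $X$. By Baire's theorem, the functions lying on the boundary of none of the sets $G(V,k)$ are dense in $X$.

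Let $g$ be such a function, $x\in M(g)$ and $q=\nabla g(x)$. Then $q\in\hat N_{K_0}(x)$. We claim that $T_{K_0}(x)\cap q^\perp$ is symmetric.

Take a unit vector $e$ in this set. There are $x_j\in K_0$ with $0<t_j:=\|x_j-x\|\to0$ and $(x_j-x)/t_j\to e$. Since $\langle q,e\rangle=0$,
$$0<a_j:=g(x)-g(x_j)+t_j^2=o(t_j).$$
Fix a basic set $V\ni-e$ and an integer $k$. Choose $\theta\in(0,1/2)$ such that $z/\|z\|\in V$ whenever $\|z+e\|\le2\theta$. For large $j$,
$$K_0\cap(x_j+\theta t_j\mathbb B)\subset O(V,k),\tag{2}$$
because $x$ can serve as the point $x'$ in the definition of $O(V,k)$.

Let $\psi$ be a $C^1$ function supported in $\mathbb B$ with $\psi(0)=1$, and put
$$g_j(z)=g(z)+a_j\,\psi\Big(\frac{z-x_j}{\theta t_j}\Big).$$
Then $g_j\to g$ in $X$. Moreover, $g_j(x_j)>\max_{K_0}g$, and $g_j=g$ outside the ball in (2). Thus $g_j\in G(V,k)$ for large $j$. Since $g$ is not a boundary point of $G(V,k)$, it belongs to this set, and so $x\in O(V,k)$. As $V$ and $k$ were arbitrary, $-e\in T_{K_0}(x)$. This proves the claim.

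Finally, let $g\to h$ through such functions. Then $x\to\bar x$ and $q\to p$. Eventually $q\ne0$ and $T_{K_0}(x)=T_K(x)$, so $q$ balances $T_K(x)$. ∎

We close the section with the corresponding improvement of [6, Lemma 1].

**Corollary 1.** *Let $K\subset\mathbb R^d$ be closed, $\bar x\in K$, and let $C$ be nonempty, compact and convex. Suppose that $C$ meets $\operatorname{clco}T_K(x)$ at all $x\in K$ near $\bar x$ where $T_K(x)$ is balanced. Then $C$ meets $T_K(x)$ for all $x\in K$ near $\bar x$.*

*Proof.* Let the hypothesis hold in an open neighborhood $U$ of $\bar x$. Suppose that $C$ misses $\operatorname{clco}T_K(x)$ for some $x\in K\cap U$. Separation gives $p\in\hat N_K(x)$ with $\min_{z\in C}\langle p,z\rangle>0$. This inequality persists under small changes of $p$, so Lemma 1 contradicts the hypothesis. Now apply [6, Lemma 1]. ∎

## 3 Proof of Theorem 2

We state the construction in a form that will also serve for Theorem 3, and prove it after the theorem.

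**Lemma 2.** *Let $\mathcal T$ be a family of balanced cones in $\mathbb R^d$, $d\ge2$, and let $0<\varepsilon\le1$. Let $\Omega\subset S$ be a nonempty set contained in $\bigcup_{T\in\mathcal T}T^*$. Then there is a nonempty compact set $K$ with the following property. If $x\in K$ and $\hat N_K(x)\cap\Omega\ne\emptyset$, then $T_K(x)=\rho T$ for some $T\in\mathcal T$ and some orthogonal $\rho$ with $\|\rho-I\|\le\varepsilon$.*

*Proof of Theorem 2.* If $T$ is balanced, apply Lemma 2 with $\Omega=S$ to the family of all cones congruent to $T$.

Conversely, let $K$ be as in the theorem. A maximizer over $K$ of a nonzero linear function has a nonzero regular normal. By Lemma 1, some point of $K$ has a balanced tangent cone. This point has a nonzero regular normal, so its tangent cone is congruent to $T$. ∎

*Proof of Lemma 2.* If $\{0\}\in\mathcal T$, take $K=\{0\}$. Otherwise we build a Cantor set with rapidly decreasing scales, a familiar way of producing tangents (compare [2]). Its branching directions are chosen by a search with backtracking, in the manner of the priority arguments of computability theory [11].

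*Step 1: the set generated by a strategy.* A *strategy* assigns a unit vector to each finite sequence of zeros and ones, including the empty sequence. Given $\omega\in\{0,1\}^{\mathbb N}$, let $w_j$ be the vector assigned to $(\omega_1,\dots,\omega_{j-1})$. Put
$$r_j=4^{-j^2},\qquad x(\omega)=\sum_{j\ge1}\omega_jr_jw_j,\qquad u_j=(-1)^{\omega_j}w_j.$$
We call $w_j$ the $j$-th *offer* and $u_j$ the $j$-th *answer*. The offer is *accepted* if $u_j=w_j$ and *refused* otherwise.

The set $K$ of all points $x(\omega)$ is compact, being a continuous image of $\{0,1\}^{\mathbb N}$. If $\omega'$ first differs from $\omega$ at the index $j$, then
$$\|x(\omega')-x(\omega)-r_ju_j\|\le2\sum_{i>j}r_i\le16^{-j}r_j.\tag{3}$$
Such an $\omega'$ exists for every $j$. It follows that
$$T_K(x(\omega))\cap S\ \text{ is the set of cluster points of }(u_j).\tag{4}$$

*Step 2: a tree of tests.* We construct a rooted tree and write $|\alpha|$ for the level of a node $\alpha$. The root $o$ has level $0$. For it we set $\delta_o=\varepsilon$, $W_o=\emptyset$ and $Q_o=\Omega$.

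Every other node $\alpha$ will carry a nonzero cone $T_\alpha$ and a unit vector $p_\alpha$ that balances it. Write $\Sigma_\alpha=T_\alpha\cap S$. Given these, we choose

- a number $\delta_\alpha>0$, at most half the corresponding number of the parent;
- a nonempty finite set $W_\alpha\subset S$;
- an open neighborhood $U_\alpha$ of $p_\alpha$ in $S$.

They are required to satisfy the following conditions.

(A) The Hausdorff distance between $W_\alpha$ and $\Sigma_\alpha$ is at most $\delta_\alpha$.

(B) $\langle q,w\rangle<0$ for all $q\in U_\alpha$ and $w\in W_\alpha$.

(C) If $q\in U_\alpha$, $w\in S$, $d(w,\Sigma_\alpha)\le\delta_\alpha$ and $\langle q,w\rangle\ge0$, then $d(-w,\Sigma_\alpha)<1/|\alpha|$.

(D) Every point of $Q_\alpha:=\{q\in S:\langle q,w\rangle\le0\text{ for all }w\in W_\alpha\}$ is at distance less than $\delta_\alpha/2$ from $T_\alpha^*\cap S$.

Condition (C) holds as soon as $\delta_\alpha$ and $U_\alpha$ are small enough. Otherwise, passing to a limit would give $w\in\Sigma_\alpha$ with $\langle p_\alpha,w\rangle\ge0$ and $-w\notin\Sigma_\alpha$. This is impossible because $p_\alpha$ balances $T_\alpha$.

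Fix such a $\delta_\alpha$. For $k\ge2$, take a finite $1/k$-net of $\Sigma_\alpha$, subtract $p_\alpha/k$ from its elements and normalize them. The resulting sets converge to $\Sigma_\alpha$ in the Hausdorff metric, and $p_\alpha$ is negative on each of them. Any limit of unit vectors polar to these sets lies in $T_\alpha^*\cap S$. Hence, for large $k$, we obtain a set $W_\alpha$ satisfying (A) and (D). Shrinking $U_\alpha$ gives (B).

Next we define the children of a node $\alpha\ne o$. Let $q\in Q_\alpha$. By (D), (F1) and (F3), there is an orthogonal $\rho$ with $\|\rho-I\|\le\delta_\alpha/2$ such that $q$ balances $\rho T_\alpha$. Form a candidate child $\beta$ with $T_\beta=\rho T_\alpha$ and $p_\beta=q$, and choose its other data as above. At the root we do the same, using in place of $T_\alpha$ a cone $T\in\mathcal T$ with $q\in T^*$.

In either case, keep at most countably many candidates, in such a way that
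$$Q_\alpha\subset\bigcup\{U_\beta:\beta\text{ is a child of }\alpha\}.\tag{5}$$
Arrange the children of each node in an infinite list in which every child occurs infinitely often.

For a child $\beta$ of $\alpha$ we have $\delta_\alpha/2\le\delta_\alpha-\delta_\beta$. Therefore, if $\beta$ lies in the subtree rooted at $\gamma\ne o$, then $T_\beta=\rho T_\gamma$ for an orthogonal $\rho$ with $\|\rho-I\|\le\delta_\gamma-\delta_\beta$. Together with (A), this gives
$$d(w,\Sigma_\gamma)\le\delta_\gamma\le2^{-|\gamma|}<1/|\gamma|\qquad\text{for all }w\in W_\beta.\tag{6}$$
The same telescoping estimate shows that along any infinite branch $o,\alpha_1,\alpha_2,\dots$ the products of the orthogonal maps converge. Thus there are $T\in\mathcal T$ and an orthogonal $\rho$ with $\|\rho-I\|\le\varepsilon$ such that
$$\Sigma_{\alpha_i}\to\rho T\cap S\quad\text{and}\quad W_{\alpha_i}\to\rho T\cap S\tag{7}$$
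in the Hausdorff metric.

*Step 3: the strategy.* The offers are made in rounds. Each round has a *current node*, which initially is the root. In a round with current node $\alpha$, the elements of $W_\alpha$ are offered one after another.

A node $\gamma\ne o$ on the path from the root to $\alpha$, including $\alpha$ itself, is *rejected* in this round if at least one of the following occurs.

(R1) $\gamma=\alpha$ and some offer of the round is refused.

(R2) Some answer $u_j$ of the round satisfies $d(u_j,\Sigma_\gamma)\ge1/|\gamma|$.

If some node is rejected, the next current node is the parent of the rejected node of smallest level. Otherwise it is the first entry of the list of children of $\alpha$ that has not yet been used. The lists are never restarted.

Only rounds at the root contain no offers, and two such rounds are never consecutive. Hence these rules define a strategy. Let $K$ be the set it generates.

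*Step 4: the tangent cones.* Fix $\omega$ and suppose that $q\in\Omega\cap\hat N_K(x(\omega))$. By (4),
$$\limsup_{j\to\infty}\langle q,u_j\rangle\le0.\tag{8}$$

First, *a node $\gamma$ with $q\in U_\gamma$ is rejected only finitely often.* If (R1) occurred infinitely often, some $w\in W_\gamma$ would be refused infinitely often. Then (8) would give $\langle q,w\rangle\ge0$, contrary to (B).

Suppose that (R2) occurs infinitely often. By (6), the answers responsible are refusals, $u_j=-w_j$. A cluster point $w$ of these offers satisfies $d(w,\Sigma_\gamma)\le\delta_\gamma$ and $d(-w,\Sigma_\gamma)\ge1/|\gamma|$. By (8), it also satisfies $\langle q,w\rangle\ge0$. This contradicts (C).

Second, *no node is current infinitely often.* Suppose otherwise, and let $\alpha$ be such a node of smallest level. A rejection of $\alpha$ or of one of its ancestors makes a proper ancestor of $\alpha$ current. So there are only finitely many such rejections. In all sufficiently late rounds at $\alpha$, every element of $W_\alpha$ is therefore accepted. By (8), $q\in Q_\alpha$. For $\alpha=o$ this holds by the choice of $q$.

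By (5), $q\in U_\gamma$ for some child $\gamma$ of $\alpha$. The search moves down from $\alpha$ infinitely often, so it enters $\gamma$ infinitely often. To return to $\alpha$ it must leave the subtree of $\gamma$, which requires a rejection of $\gamma$ or of one of its ancestors. Hence $\gamma$ is rejected infinitely often, contrary to the first assertion.

We can now define an infinite branch. Put $\alpha_0=o$, and suppose that the search eventually stays in the subtree of $\alpha_i$. This subtree can be entered only through $\alpha_i$. So after the last round at $\alpha_i$, the search never leaves it. That round therefore ends without rejection and leads to a child $\alpha_{i+1}$. The search then stays in the subtree of $\alpha_{i+1}$, since leaving it would make $\alpha_i$ or one of its ancestors current.

Let $\rho T$ be the cone given by (7) for this branch. In the last round at $\alpha_i$, all elements of $W_{\alpha_i}$ occur as answers. Hence every point of $\rho T\cap S$ is a cluster point of $(u_j)$. For $i\geq1$, the node $\alpha_i$ is never rejected after that round, so all later answers lie within $1/i$ of $\Sigma_{\alpha_i}$. Hence there are no other cluster points. By (4), $T_K(x(\omega))=\rho T$. ∎

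We record two consequences. The first concerns the set of test points for fixed $n$ and $m$.

**Corollary 2.** *Fix $n,m\ge1$, and let $\mathcal W$ be a class of closed cones in $\mathbb R^{n+m}$ that is invariant under orthogonal maps. In (1), replace $Z$ by the set of points whose tangent cone belongs to $\mathcal W$. The second equality in (1) then holds for all $F$ and $(\bar x,\bar y)$ as in Theorem 1 if and only if $\mathcal W$ contains every balanced cone. If $\mathcal W$ is a proper subclass of the balanced cones, both upper limits can vanish while the right side is infinite.*

*Proof.* Sufficiency follows from Theorem 1 and [6, Corollary 1].

Suppose that a balanced cone $T$ is not in $\mathcal W$. Let $\operatorname{gph}F$ be the set given by Theorem 2, and let $(\bar x,\bar y)$ maximize the last coordinate on it. The last basis vector of $\mathbb R^{n+m}$ is a regular normal there, so the right side of (1) is infinite.

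Every point with tangent cone in $\mathcal W$ has only the zero regular normal. At such a point the convexified tangent cone is the whole space, and $\|\tilde DF(x|y)^{-1}\|^-=0$. If $\mathcal W$ consists of balanced cones, there are no such points. ∎

The second consequence transfers the example from Cantor sets to epigraphs of Lipschitz functions.

**Corollary 3.** *Let $h:\mathbb R^n\to[0,\infty)$ be Lipschitz and positively homogeneous, with $h^{-1}(0)=-h^{-1}(0)$. There are $\eta>0$ and a Lipschitz function $f:\mathbb R^n\to\mathbb R$ attaining its minimum with the following property. The tangent cone to $\operatorname{epi}f$ is congruent to $\operatorname{epi}h$ at every point having a regular normal $(a,-1)$ with $\|a\|\le\eta$.*

*Proof.* The vector $p=(0,-1)$ balances $T=\operatorname{epi}h$. Let $\lambda>1$ exceed the Lipschitz constant of $h$, and put $\Gamma=\operatorname{epi}(\lambda\|\cdot\|)$. Choose $\varepsilon\in(0,1]$ such that $\rho T+\Gamma=\rho T$ for all orthogonal $\rho$ with $\|\rho-I\|\le2\varepsilon$.

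Apply Lemma 2 with $\Omega=S\cap(p+\varepsilon\mathbb B)$ to the cones $\sigma T$, where $\sigma$ is orthogonal and $\|\sigma-I\|\le\varepsilon$. Then $K+\Gamma$ is the epigraph of a $\lambda$-Lipschitz function $f$ that attains its minimum. Choose $\eta\in(0,1)$ such that the direction of $(a,-1)$ lies in $\Omega$ whenever $\|a\|\le\eta$.

Let such a vector $q=(a,-1)$ be a regular normal to $\operatorname{epi}f$ at $x$. There is $c>0$ with $\langle q,\gamma\rangle\le-c\|\gamma\|$ for all $\gamma\in\Gamma$. If $x=x'+\gamma$ with $x'\in K$ and $\gamma\in\Gamma$, then $-\gamma$ is tangent to $\operatorname{epi}f$ at $x$, which forces $\gamma=0$. Thus $x\in K$ and $q\in\hat N_K(x)$. It follows that $T_K(x)=\rho T$ with $\|\rho-I\|\le2\varepsilon$.

Now let $z$ be tangent to $\operatorname{epi}f$ at $x$. Write $x+t_jz_j=x_j+\gamma_j$, with $z_j\to z$, $t_j\downarrow0$, $x_j\in K$ and $\gamma_j\in\Gamma$. Compactness of $K$ and the preceding paragraph give $x_j\to x$. Hence
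$$c\|\gamma_j\|\le\langle q,x_j-x\rangle-t_j\langle q,z_j\rangle\le o(\|\gamma_j\|)+O(t_j).$$
So $\gamma_j/t_j$ is bounded, and $z\in T_K(x)+\Gamma=\rho T$. The reverse inclusion follows from $K\subset\operatorname{epi}f$. ∎

## 4 Proof of Theorem 3

Assume (a). Then (b) follows from Corollary 1. In (c), the inequality $\le$ follows from [6, Theorem 1] and the inclusion $\Phi(T)\supset T$. The inequality $\ge$ follows from Theorem 1.

Now suppose that (a) fails. We find one set that violates both (b) and (c).

Take a balanced cone $T$ and a unit vector $v\in\Phi(T)\setminus\operatorname{clco}T$. By separation and (F1), some unit vector $p$ balances $T$ and satisfies $\langle p,v\rangle>0$. There is also a unit vector $w\in\Phi(T)$ with $\langle p,w\rangle<0$. If $T\not\subset p^\perp$, we can take $w\in T$. If $T\subset p^\perp$, then $T=-T$, so $\Phi(T)=-\Phi(T)$ and we can take $w=-v$.

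Let $e$ be the last basis vector of $\mathbb R^d$, and put
$$c=\tfrac14\min\{\langle p,v\rangle,-\langle p,w\rangle\},\qquad\Omega=\{q\in S:\|q-e\|\le c\ \text{ or }\ \|q+e\|\le c\}.$$
Apply Lemma 2 with $\varepsilon=c$ to the cones $\sigma T$, where $\sigma$ is orthogonal and $\sigma p\in\Omega$. Let $K$ be the resulting set. We claim that, for every $x\in K$,
$$\Phi(T_K(x))\text{ contains unit vectors }a,b\text{ with }\langle e,a\rangle\ge c/2\text{ and }\langle e,b\rangle\le-c/2.\tag{9}$$

*Case 1: $\hat N_K(x)$ meets $\Omega$.* Then $T_K(x)=\tau T$ for an orthogonal $\tau$ with $\|\tau p-\theta e\|\le2c$, where $\theta\in\{1,-1\}$. The vectors $\tau v$ and $\tau w$ lie in $\Phi(T_K(x))$ and satisfy
$$\theta\langle e,\tau v\rangle\ge2c,\qquad\theta\langle e,\tau w\rangle\le-2c.$$

*Case 2: $\hat N_K(x)$ misses $\Omega$.* Since $\big\|e-q/\|q\|\big\|\le2\|e-q\|$ for $q\ne0$, we have $d(e,\hat N_K(x))\ge c/2$. By Moreau's decomposition, the projection $z$ of $e$ onto $\operatorname{clco}T_K(x)$ satisfies $\|z\|\ge c/2$ and $\langle e,z\rangle=\|z\|^2$. Take $a=z/\|z\|$, and obtain $b$ in the same way from $-e$.

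This proves (9). Let $\bar z$ maximize $\langle e,\cdot\rangle$ over $K$, so that $e\in\hat N_K(\bar z)$. The compact convex set $C=\{z\in\mathbb B:\langle e,z\rangle\ge c/2\}$ meets every $\Phi(T_K(x))$ but misses $T_K(\bar z)$. Hence (b) fails.

Finally, regard $K$ as the graph of a mapping $F:\mathbb R^{d-1}\rightrightarrows\mathbb R$. By (9), $\|D_\Phi F(x|y)^{-1}\|^-\le2/c$ on the whole graph. The right side in (c) is infinite at $\bar z$, because $e=(0,1)$ is normal there. Hence (c) fails. ∎

## 5 Proof of Theorem 4

We use the set generated by a strategy, as in Step 1 of the proof of Lemma 2. To offer a nonzero vector will mean to offer its normalization.

The strategy proceeds in rounds $k=1,2,\dots$. In each round an orthonormal basis $f_1,\dots,f_d$ is in force, and the initial basis is arbitrary. Round $k$ begins with the offers
$$f_i-sf_d,\qquad1\le i<d,\quad s\in\{-1,-1+1/k,\dots,1\}.$$
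For each $i$, let $s_i$ be the least $s$ whose offer is accepted in this round, with $s_i=\infty$ if there is none. The round ends in one of two ways.

- If $|s_i|<1$ for all $i$, offer $z_k=f_1+f_2-(s_1+s_2+1/k)f_d$ and keep the basis.
- Otherwise, offer the elements of a finite $1/k$-net of $S$. Then *reset* the basis, choosing its last vector to minimize $\max_j\langle f,u_j\rangle$ over $f\in S$. Here $u_j$ runs over the answers to the net.

Let $q$ be a unit proximal normal at $x(\omega)$, with constant $c$. By (3),
$$\langle q,u_j\rangle\le4cr_j+16^{-j}.$$
So every answer in round $k$ satisfies $\langle q,u_j\rangle\le\varepsilon_k:=(4c+1)4^{-k}$. Before normalization, all offered vectors have norm at most $4$. Thus, in round $k$,
$$\langle q,z\rangle\le4\varepsilon_k\ \text{ if $z$ is accepted},\qquad\langle q,z\rangle\ge-4\varepsilon_k\ \text{ if $z$ is refused}.\tag{10}$$

We first show that there are only finitely many resets. Suppose that a reset in round $k$ produces the last basis vector $f$. By minimality, both $\langle f,u_j\rangle$ and $\langle q,u_j\rangle$ are at most $\varepsilon_k$ for the answers to the net. If $f\ne q$, the unit vector $z=(f-q)/\|f-q\|$ satisfies
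$$\langle f,z\rangle=\langle q,-z\rangle=\tfrac12\|f-q\|.$$
Some answer lies within $1/k$ of $z$ or of $-z$. Hence $\|f-q\|\le2(\varepsilon_k+1/k)$.

If $k$ is large, (10) now shows that in every later round with this basis, the offers with $s\le-1/2$ are refused and those with $s\ge1/2$ are accepted. So no further reset occurs.

Consider the final basis, and put $\lambda=\langle q,f_d\rangle$ and $a_i=\langle q,f_i\rangle$. In every late round, the value $s_i$ is accepted and $s_i-1/k$ is refused. By (10),
$$-\lambda/k-4\varepsilon_k\le a_i-s_i\lambda\le4\varepsilon_k\qquad(1\le i<d).\tag{11}$$
Since $k\varepsilon_k\to0$, we get $\lambda\ge0$. If $\lambda=0$, then (11) gives $a_i=0$ for all $i<d$, contradicting $\|q\|=1$. Thus $\lambda>0$, and $s_i\to b_i:=a_i/\lambda$ as $k\to\infty$. By (4), the cone $T=T_K(x(\omega))$ contains $\pm(f_i-b_if_d)$ for all $i<d$.

By (11), $\langle q,z_k\rangle\le8\varepsilon_k-\lambda/k<-4\varepsilon_k$ for large $k$. So $z_k$ is accepted, and
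$$z:=\lim_{k\to\infty}z_k=(f_1-b_1f_d)+(f_2-b_2f_d)$$
belongs to $T$. The same formula shows that $-z\in\operatorname{clco}T$.

On the other hand, every late answer either is a normalized $z_k$ or lies in one of the planes $\operatorname{span}\{f_i,f_d\}$. Since $d\ge3$, the vector $-z$ lies in none of these planes. Hence $-z\notin T$ by (4), and $T$ is not balanced by (F2). ∎
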